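\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[amsmath,thmmarks]{ntheorem}
\usepackage{cite}

\theoremstyle{plain}
\theoremheaderfont{\itshape\bfseries}
\theorembodyfont{\normalfont\itshape}
\theoremseparator{:}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{nonumberplain}
\newtheorem{condA}{Condition~A}
\newtheorem{condB}{Condition~B}
\theoremheaderfont{\itshape}
\theorembodyfont{\normalfont}
\theoremsymbol{\rule{1ex}{1ex}}
\newtheorem{proof}{Proof}

\def\Hx{\widehat{x}}
\def\dd{\mathrm{d}}
\def\I{\mathrm{i}}
\def\E{\mathrm{e}}
\def\ZN{\mathbb{Z}}
\def\RN{\mathbb{R}}
\def\CN{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\LT{\mathcal{L}^{2}(\TT)}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Phase Retrieval of All One-Sided Signals\\ via Causal Modulations\\ near Twice the Nyquist Rate}
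\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many magnitude samples a bank of modulators needs to determine a complex time-limited signal of finite energy. Call a signal one-sided if the Nyquist samples of its Fourier transform vanish below some index, and call a modulator causal if it acts on these samples as a causal filter. We show that $2N+3$ suitable causal modulators, each sampled at $1/N$ times the Nyquist rate, determine every one-sided signal up to a constant phase, and that fewer than $2N$ never do. The critical rate in this setting is therefore twice the Nyquist rate, half of what is necessary in large finite dimensions. The same samples determine the modulus of every signal, one-sided or not. With additional non-causal branches of arbitrarily small total rate, they determine every signal which is non-zero almost everywhere on some interval of a prescribed length.
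\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:Intro}

Optical detectors record the intensity of a field and lose its phase. Phase retrieval aims to recover the field nevertheless, and its first question is how many intensities are needed.

In $\CN^{d}$ the answer is essentially $4d$. A generic family of $4d-4$ measurement vectors determines every vector up to a constant phase \cite{BCE,CEHV}, and for topological reasons no family with fewer than
\begin{equation}
\label{equ:HMW}
4d-2\log_{2}d-3
\end{equation}
vectors does so \cite{HMW}. The count drops to about $2d$ if the vectors are real \cite{BCE}, or if a null set of vectors is given up \cite{BCE,Xu}.

In Paley-Wiener spaces the count becomes a sampling rate. Real signals are determined at twice the Nyquist rate \cite{Thakur}. For complex signals, Yang, Pohl and Boche \cite{YPB,PYB} placed a bank of modulators in front of uniform intensity samplers. They recovered all signals satisfying a non-vanishing condition at four times the Nyquist rate, and they related this factor to the finite dimensional count. Two Gaussian modulators determine every signal at the same total rate \cite{Wellershoff}. Three times the Nyquist rate suffices for generic signals if a conjugation ambiguity is accepted \cite{LLW}. Together with \eqref{equ:HMW}, these results suggest that the factor four is unavoidable when no signal may be lost.

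We show that this expectation fails for causal systems acting on signals which have a beginning. These \emph{one-sided} signals form a dense linear space. It contains all finite sequences of Nyquist samples, and no decay beyond finite energy is assumed. Every one-sided signal can be recovered at rates arbitrarily close to twice the Nyquist rate (Theorem~\ref{thm:Main}), and no causal system achieves this below twice the Nyquist rate (Theorem~\ref{thm:Converse}). For arbitrary signals, the same rate is critical for recovering the modulus (Theorems~\ref{thm:Modulus} and \ref{thm:Converse}), and the phase follows under a condition on the support (Corollary~\ref{cor:TwoSided}). We do not settle whether all two-sided signals can be recovered below four times the Nyquist rate.

The proof rests on an energy balance. The intensities reveal how much energy is stored in one particular filter, which consists of longer and longer delay lines. Each line holds very little energy, but it holds it for so long that no tail of finite energy can conceal it. This yields infinitely many additional measurements without additional samples. They reduce the ambiguity to a single scalar function, which a dimension count then removes. The balance is the dissipation equality of passive linear systems \cite{Willems}. The series of delay lines is inspired by Marcinkiewicz's universal primitives \cite{Marcinkiewicz} and by Nash's use of small, fast oscillations \cite{Nash}. The dimension count and the splitting argument for the lower bound adapt ideas from \cite{BCE}.

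Sec.~\ref{sec:Sampling} introduces the signal model and Sec.~\ref{sec:Measurement} constructs the modulators. The recovery theorems and their converse are proved in Sec.~\ref{sec:MainResult} and discussed in Sec.~\ref{sec:Summary}.

% =====================================================================
\section{Causal Sampling in Paley-Wiener Spaces}
\label{sec:Sampling}

After rescaling time, our signals belong to $\LT$ with $\TT=[-\pi,\pi]$. Their Fourier transforms
\begin{equation*}
\Hx(\lambda)=\int_{\TT}x(t)\,\E^{\I t\lambda}\,\dd t
\end{equation*}
form the Paley-Wiener space $\mathcal{PW}_{\pi}$. The \emph{Nyquist samples} $\Hx(k)$, $k\in\ZN$, range over all square summable sequences, and the Nyquist rate equals one.

As in \cite{YPB}, a \emph{sampling system} consists of $M$ modulators $p^{(1)},\dots,p^{(M)}$ and a spacing $\beta>0$. We allow any bounded measurable functions on $\TT$ as modulators. The system delivers the samples
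\begin{equation}
\label{equ:Samples}
c^{(m)}_{n}=\big|\widehat{p^{(m)}x}(n\beta)\big|^{2},
\quad m=1,\dots,M,\ n\in\ZN,
\end{equation}
and its \emph{rate} is $R=M/\beta$. A signal $x$ is \emph{determined up to a constant phase} if every $y\in\LT$ with the same samples equals $\gamma x$ for some constant $|\gamma|=1$.

We call $x$ \emph{one-sided} if $\Hx(k)=0$ for all integers $k$ below some index, which need not be known. A system is \emph{causal} if $\beta=N$ is an integer and every modulator has a Fourier series of the form $p(t)=\sum_{k\geq0}p_{k}\E^{-\I kt}$. In that case
\begin{equation*}
\widehat{px}(nN)=\sum_{k\geq0}p_{k}\,\Hx(nN-k),
\end{equation*}
so each branch is a causal filter followed by decimation.

It is convenient to use polyphase notation. For a function $F$ on the unit circle, or a formal power series, $[F]_{n}$ denotes the coefficient of $z^{n}$. We write $\mu$ for normalized arc length, $^{*}$ for the conjugate transpose, and $|\cdot|$ for the Euclidean norm. To $x\in\LT$ we assign the column $X=(X_{0},\dots,X_{N-1})^{\mathrm T}$ of functions in $\mathcal L^{2}(\mu)$ with $[X_{a}]_{n}=\Hx(nN-a)$. Thus
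\begin{equation}
\label{equ:Polyphase}
x(t)=\frac{1}{2\pi}\sum_{a=0}^{N-1}X_{a}(\E^{-\I Nt})\,\E^{\I at}.
\end{equation}
Let $H^{\infty}$ be the ring of bounded functions on the circle with $[F]_{n}=0$ for $n<0$. Causal systems correspond to $M\times N$ matrices $W$ over $H^{\infty}$ through
\begin{equation*}
p^{(m)}(t)=\sum_{a=0}^{N-1}W_{m,a}(\E^{-\I Nt})\,\E^{-\I at},
\end{equation*}
and then
\begin{equation}
\label{equ:PolySamples}
\widehat{p^{(m)}x}(nN)=[(WX)_{m}]_{n}.
\end{equation}
Finally, $\A\subset H^{\infty}$ is the Banach space of power series with norm $\|F\|=\sum_{n\geq0}|[F]_{n}|$, and $\A^{1}\subset\A$ is the Banach space with norm $\sum_{n\geq0}(1+n)|[F]_{n}|$. The same formulas define norms for rows of such series.

% =====================================================================
\section{Measurement Methodology}
\label{sec:Measurement}

Fix $N\geq1$ and put $M=2N+3$. We use the causal system with spacing $\beta=N$ and matrix
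\begin{equation}
\label{equ:W}
W=\begin{pmatrix} I+B\\ I-B\\ g\\ D\end{pmatrix},
\end{equation}
where $B$, $g$ and $D$ are matrices over $\A$ of sizes $N\times N$, $1\times N$ and $2\times N$. They will be subject to two conditions.

\subsection{Choice of the delay lines}

Let $e_{0},\dots,e_{N-1}$ be the standard unit rows. The \emph{test filters} are the countably many rows
\begin{equation}
\label{equ:Test}
e_{a}+\tau z^{n}e_{b},\qquad 0\leq a,b<N,\quad n\geq0,\quad \tau^{4}=1.
\end{equation}
List them as $\xi_{3},\xi_{4},\dots$ in such a way that each one occurs infinitely often and $\deg\xi_{\nu}\leq\nu$. We delay and attenuate them by
\begin{equation*}
K_{\nu}=2^{\nu!},\qquad
\eps_{\nu}=\frac{K_{\nu-1}}{\sqrt{K_{\nu}}}=K_{\nu}^{1/\nu-1/2},
\end{equation*}
and form the row
\begin{equation}
\label{equ:Lacunary}
g^{\circ}(z)=\sum_{\nu\geq3}\eps_{\nu}\,z^{K_{\nu}}\,\xi_{\nu}(z).
\end{equation}

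\begin{condA}
The system \eqref{equ:W} satisfies Condition~A if $g=g^{\circ}+h$ for a row $h$ over $\A^{1}$, and if $B+B^{*}=g^{*}g$ on the unit circle.
\end{condA}

For any row $g$ over $\A$, the solutions of $B+B^{*}=g^{*}g$ are
\begin{equation}
\label{equ:B}
B=\I S+\tfrac12[g^{*}g]_{0}+\sum_{n\geq1}[g^{*}g]_{n}\,z^{n}
\end{equation}
with a constant Hermitian matrix $S$. The systems satisfying Condition~A are therefore parametrized by triples $(h,D,S)$. We let $\Theta$ be the real Banach space of those triples for which $h$ and $D$ have entries in $\A^{1}$.

All modulators obtained from $\Theta$ are H\"older continuous of every order $\alpha<1/2$. Indeed, $\sum_{n}(1+n)^{\alpha}|[g]_{n}|$ is finite by \eqref{equ:Lacunary}, and this property passes to $B$ because the weight $(1+|n|)^{\alpha}$ is submultiplicative.

\subsection{Choice of the remaining coefficients}

The second condition is algebraic. It concerns formal power series, without any convergence requirement.

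\begin{condB}
The system \eqref{equ:W} satisfies Condition~B if there is no pair consisting of a column $U\in\CN[[z]]^{N}$ with $[U]_{0}\neq0$ and a non-zero $\psi\in\CN[[z]]$ with $[\psi]_{0}=0$ such that every entry $f$ of $WU$ satisfies
\begin{equation}
\label{equ:Orth}
\re\big([f]_{n}\,\overline{[\psi f]_{n}}\big)=0
\end{equation}
for all $n\geq0$.
\end{condB}

To show that the two conditions are compatible, we use three standard facts on semialgebraic sets \cite{BCR}. The image of such a set under a polynomial map is semialgebraic and has no larger dimension. If all fibers of the map have dimension at most $k$, then the dimension of the set exceeds that of its image by at most $k$. A semialgebraic subset of $\RN^{d}$ of dimension less than $d$ lies in the zero set of a non-zero polynomial. All dimensions in the next proof are real.

\begin{lemma}
\label{lem:Existence}
For all $(h,D,S)$ in a countable intersection of open dense subsets of $\Theta$, the system \eqref{equ:W} satisfies Conditions~A and B. In particular, such systems exist for every $N\geq1$.
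\end{lemma}

\begin{proof}
Fix $j\geq1$ and put $L=Mj+1$. We first exclude the series $\psi$ of order $j$, that is, those whose first non-zero coefficient is $[\psi]_{j}$. Only the equations \eqref{equ:Orth} with $n<L$ are used, so we work in the ring $\mathcal R=\CN[z]/(z^{L})$.

\emph{Step 1: One branch.}
We claim that for fixed $\psi\in\mathcal R$ of order $j$, the solutions $f\in\mathcal R$ of these equations form a set of dimension at most $L+j$.

Split the solutions into finitely many semialgebraic pieces according to the set
\begin{equation*}
Z=\{n:\ j\leq n<L,\ [\psi f]_{n}=0\}.
\end{equation*}
On one piece, choose $[f]_{0},[f]_{1},\dots$ in this order. If $n+j\in Z$, then $[f]_{n}$ is determined by its predecessors, because $[\psi]_{j}\neq0$. This happens for $|Z|$ indices. If $j\leq n<L$ and $n\notin Z$, then $[\psi f]_{n}$ is non-zero and depends only on the predecessors of $[f]_{n}$. Hence \eqref{equ:Orth} confines $[f]_{n}$ to a real line. At least $L-j-2|Z|$ indices are of the second kind and not of the first. The piece therefore has dimension at most
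\begin{equation*}
2L-2|Z|-(L-j-2|Z|)=L+j.
\end{equation*}

\emph{Step 2: All branches.}
Let $G$ be the $(N+3)\times N$ matrix obtained by stacking $B$, $g$ and $D$, and let $\mathcal J$ be the space of all matrices of this size over $\mathcal R$. Condition~A is not imposed in this step. Let $\mathcal E_{j}\subset\mathcal J$ consist of those $G$ for which some $\psi$ of order $j$ and some $U\in\mathcal R^{N}$ with $[U]_{0}\neq0$ solve the equations in all branches.

Split $F=WU$ into blocks $F_{+}$, $F_{-}$, $F_{0}$ of lengths $N$, $N$, $3$. The relation $F=WU$ is equivalent to
\begin{equation}
\label{equ:GU}
U=\frac{F_{+}+F_{-}}{2},\qquad
GU=\begin{pmatrix}(F_{+}-F_{-})/2\\ F_{0}\end{pmatrix}.
\end{equation}
By Step~1, the possible pairs $(\psi,F)$ form a set of dimension at most $2L+M(L+j)$. Each pair determines $U$. Since $[U]_{0}\neq0$, some entry of $U$ is invertible in $\mathcal R$, and so $G\mapsto GU$ maps $\mathcal J$ onto $\mathcal R^{N+3}$. The matrices $G$ satisfying \eqref{equ:GU} thus form an affine space of codimension $2(N+3)L$. It follows that $\mathcal E_{j}$ is semialgebraic of codimension at least
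\begin{equation*}
2(N+3)L-2L-M(L+j)=L-Mj=1.
\end{equation*}
Hence some non-zero real polynomial $P_{j}$ on $\mathcal J$ vanishes on $\mathcal E_{j}$.

\emph{Step 3: Compatibility with \eqref{equ:B}.}
For $g$ and $D$ over $\A$ and Hermitian $S$, define $B$ by \eqref{equ:B} and let $\Phi_{j}(g,D,S)\in\mathcal J$ be $G$ modulo $z^{L}$. This is a continuous real polynomial map of degree two. We show that its image has interior points.

Prescribing $B$ modulo $z^{L}$ is the same as prescribing $S$ and the Hermitian trigonometric polynomial
\begin{equation*}
H=\sum_{|n|<L}[g^{*}g]_{n}\,z^{n}.
\end{equation*}
Take polynomial rows $\eta_{0},\dots,\eta_{r}$ of degree less than $L$ and put $g=\sum_{i=0}^{r}z^{2Li}\eta_{i}$. The mixed terms in $g^{*}g$ contain only powers $z^{n}$ with $|n|>L$. Consequently
\begin{equation*}
g\equiv\eta_{0}\ \ (\mathrm{mod}\ z^{L}),\qquad
H=\eta_{0}^{*}\eta_{0}+\sum_{i=1}^{r}\eta_{i}^{*}\eta_{i}.
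\end{equation*}
The sums $\sum_{i=1}^{r}\eta_{i}^{*}\eta_{i}$, with arbitrary $r$, form a convex cone $\mathcal C$. Subtracting the contributions of the rows \eqref{equ:Test} for $\tau$ and $-\tau$ gives
\begin{equation*}
2\big(\tau z^{n}e_{a}^{*}e_{b}+\overline{\tau}z^{-n}e_{b}^{*}e_{a}\big),\qquad 0\leq n<L.
\end{equation*}
These matrices span the real space of Hermitian trigonometric polynomials of degree less than $L$, so $\mathcal C$ has non-empty interior in that space. The image of $\Phi_{j}$ therefore contains the non-empty open set on which $H-\eta_{0}^{*}\eta_{0}$ is an interior point of $\mathcal C$. In particular, $P_{j}\circ\Phi_{j}$ does not vanish identically.

\emph{Step 4: Conclusion.}
Since $\A^{1}$ is dense in $\A$, the continuous function
\begin{equation*}
(h,D,S)\mapsto P_{j}\big(\Phi_{j}(g^{\circ}+h,D,S)\big)
\end{equation*}
does not vanish identically on $\Theta$ either. Its restriction to any line is a polynomial, so it is non-zero on an open dense set $\Theta_{j}$. Every triple in $\bigcap_{j\geq1}\Theta_{j}$ yields Condition~B, and this intersection is dense by Baire's theorem.
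\end{proof}

% =====================================================================
\section{Signal Reconstruction -- Main Results}
\label{sec:MainResult}

We begin with the information that the delay lines provide about an arbitrary signal.

\begin{theorem}
\label{thm:Modulus}
Let the system \eqref{equ:W} satisfy Condition~A. If $x,y\in\LT$ have the same samples in the first $2N+1$ branches, then $y=\omega x$ for a measurable $2\pi/N$-periodic function $\omega$ with $|\omega|=1$. In particular, these samples determine $|x|$ for every $x\in\LT$.
\end{theorem}

\begin{proof}
From the samples we form the summable sequence
\begin{equation*}
d_{n}=\frac12\sum_{m=1}^{N}\big(c^{(m)}_{n}-c^{(N+m)}_{n}\big)-c^{(2N+1)}_{n}.
\end{equation*}
We claim that every test filter $\xi$ satisfies
\begin{equation}
\label{equ:Reading}
\int|\xi X|^{2}\,\dd\mu
=\lim_{\substack{\nu\to\infty\\ \xi_{\nu}=\xi}}
\frac{1}{2\eps_{\nu}^{2}}\sum_{n\in\ZN}d_{n}\,\E^{-\I\pi n/K_{\nu}}.
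\end{equation}

By \eqref{equ:PolySamples} and \eqref{equ:W},
\begin{equation*}
d_{n}=[X]_{n}^{*}[BX]_{n}+[BX]_{n}^{*}[X]_{n}-|[gX]_{n}|^{2}.
\end{equation*}
For $|\zeta|=1$, Parseval's identity therefore gives
\begin{equation}
\label{equ:Parseval}
\sum_{n\in\ZN}d_{n}\,\zeta^{-n}
=\int X(\zeta z)^{*}\,Q_{\zeta}(z)\,X(z)\,\dd\mu(z),
\end{equation}
where
\begin{equation*}
Q_{\zeta}(z)=B(z)+B(\zeta z)^{*}-g(\zeta z)^{*}g(z).
\end{equation*}
Write $g_{k}=[g]_{k}$ and insert \eqref{equ:B}. The matrix $S$ cancels. The term $g_{l}^{*}g_{k}z^{k-l}$ receives the factor $1-\zeta^{-l}$ if $k\geq l$, and the factor $\zeta^{k-l}-\zeta^{-l}$ if $k<l$. Thus
\begin{equation}
\label{equ:Q}
Q_{\zeta}(z)=\sum_{k,l\geq0}\big(\zeta^{\min(k,l)}-1\big)\,\zeta^{-l}\,g_{l}^{*}g_{k}\,z^{k-l},
\end{equation}
and the series converges absolutely.

Now take $\zeta=\E^{\I\pi/K_{\nu}}$ and let $\nu\to\infty$ through the indices with $\xi_{\nu}=\xi$. All following estimates hold in operator norm, uniformly in $z$.

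First consider the terms of \eqref{equ:Q} with $\min(k,l)<K_{\nu}$. Condition~A gives
\begin{equation*}
\sum_{k<K_{\nu}}k|g_{k}|
\leq\sum_{k\geq0}k|[h]_{k}|+\sum_{i=3}^{\nu-1}2\eps_{i}(K_{i}+i),
\end{equation*}
which is $O(K_{\nu-1})$. Since $|\zeta^{k}-1|\leq\pi k/K_{\nu}$, these terms contribute at most
\begin{equation*}
\frac{2\pi\|g\|}{K_{\nu}}\sum_{k<K_{\nu}}k|g_{k}|
=O\Big(\frac{K_{\nu-1}}{K_{\nu}}\Big)=o(\eps_{\nu}^{2}).
\end{equation*}

The remaining terms involve only
\begin{equation*}
\sum_{k\geq K_{\nu}}g_{k}z^{k}=\eps_{\nu}z^{K_{\nu}}\xi+r_{\nu},
\end{equation*}
where
\begin{equation*}
\|r_{\nu}\|\leq\frac{1}{K_{\nu}}\sum_{k\geq0}k|[h]_{k}|+2\sum_{i>\nu}\eps_{i}=o(\eps_{\nu}).
\end{equation*}
The scalar factors in \eqref{equ:Q} are bounded by $2$. So all products containing $r_{\nu}$ contribute $o(\eps_{\nu}^{2})$ in total. Because $\zeta^{K_{\nu}}=-1$, what is left is the finite sum
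\begin{equation*}
\eps_{\nu}^{2}\sum_{k,l=0}^{\deg\xi}\big(\zeta^{\min(k,l)}+1\big)\,\zeta^{-l}\,[\xi]_{l}^{*}[\xi]_{k}\,z^{k-l}.
\end{equation*}
As $\zeta\to1$, we conclude that $Q_{\zeta}/(2\eps_{\nu}^{2})$ converges uniformly to $\xi^{*}\xi$. Moreover $X(\zeta\,\cdot)\to X$ in $\mathcal L^{2}(\mu)$, and no rate of convergence is needed here. Hence \eqref{equ:Parseval} implies \eqref{equ:Reading}.

Next, polarization gives
\begin{equation*}
\frac14\sum_{\tau^{4}=1}\overline{\tau}\int|X_{a}+\tau z^{n}X_{b}|^{2}\,\dd\mu
=\int z^{n}X_{b}\overline{X_{a}}\,\dd\mu.
\end{equation*}
By \eqref{equ:Reading}, the samples determine these numbers for all $a,b$ and $n\geq0$. Conjugating and exchanging $a$ and $b$ gives them for $n<0$. They are the Fourier coefficients of the integrable matrix function $XX^{*}$.

If $Y$ is the column assigned to $y$, it follows that $YY^{*}=XX^{*}$ almost everywhere. Hence $Y=\vartheta X$ with a measurable unimodular function $\vartheta$. By \eqref{equ:Polyphase}, the assertion holds with $\omega(t)=\vartheta(\E^{-\I Nt})$.
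\end{proof}

For one-sided signals, the proportionality of $X$ and $Y$ becomes an identity between power series. Condition~B can then be applied, and this gives the main result.

\begin{theorem}
\label{thm:Main}
Let the causal system \eqref{equ:W}, whose rate is $2+3/N$, satisfy Conditions~A and B. Then every one-sided $x\in\LT$ is determined by its samples up to a constant phase.
\end{theorem}

\begin{proof}
Let $y\in\LT$ have the same samples as $x$. If $x=0$, then $y=0$ by Theorem~\ref{thm:Modulus}. Otherwise let $n_{0}$ be the first index with $[X]_{n_{0}}\neq0$. By causality, all samples with $n<n_{0}$ vanish. Since
\begin{equation}
\label{equ:Sum}
2[Y]_{n}=[(I+B)Y]_{n}+[(I-B)Y]_{n},
\end{equation}
we also have $[Y]_{n}=0$ for $n<n_{0}$. After multiplication by $z^{-n_{0}}$, we may assume that $X$ and $Y$ are power series and that $[X]_{0}\neq0$.

The proof of Theorem~\ref{thm:Modulus} shows that $X_{a}Y_{b}=X_{b}Y_{a}$ almost everywhere on the circle, for all $a$ and $b$. Comparing Fourier coefficients, the same identities hold in $\CN[[z]]$. Choose $a$ with $[X_{a}]_{0}\neq0$ and put $q=Y_{a}/X_{a}\in\CN[[z]]$. Then $Y=qX$ as formal power series.

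In particular $[WY]_{0}=[q]_{0}[WX]_{0}$. The vector $[WX]_{0}$ is non-zero, by \eqref{equ:Sum} applied to $X$. Equality of the samples at $n=0$ thus gives $|[q]_{0}|=1$. Multiplying $y$ by a unimodular constant, we arrange that $[q]_{0}=1$. Now define
\begin{equation*}
U=\frac{X+Y}{2},\qquad \psi=\frac{q-1}{q+1}.
\end{equation*}
Then $[U]_{0}\neq0$ and $[\psi]_{0}=0$, and we have
\begin{equation*}
X=(1-\psi)U,\qquad Y=(1+\psi)U.
\end{equation*}
For every entry $f$ of $WU$ and every $n\geq0$, equality of the samples says that
\begin{equation*}
\big|[f]_{n}-[\psi f]_{n}\big|=\big|[f]_{n}+[\psi f]_{n}\big|,
\end{equation*}
which is \eqref{equ:Orth}. Condition~B forces $\psi=0$. Hence $Y=X$.
\end{proof}

For two-sided signals, the periodic factor in Theorem~\ref{thm:Modulus} can be found by examining a single period. We do this with modulators that are linear in $t$, a device also used in \cite{JR}. The additional branches are not causal.

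\begin{corollary}
\label{cor:TwoSided}
For every $R_{0}>2$ and $0<\delta\leq2\pi$ there is a sampling system with continuous modulators and rate less than $R_{0}$ with the following property. Every $x\in\LT$ which is non-zero almost everywhere on some subinterval of $\TT$ of length $\delta$ is determined up to a constant phase.
\end{corollary}

\begin{proof}
Put $J=\lceil4\pi/\delta\rceil$ and take $N\geq J$. Divide $\TT$ into $J$ equal cells, and in the $i$th cell choose an interval $I_{i}$ of length $2\pi/N$. Every subinterval of length $\delta$ contains one of the $I_{i}$. Let $\chi_{i}$ be continuous, positive in the interior of $I_{i}$, and zero elsewhere. To the $2N+1$ branches of Theorem~\ref{thm:Modulus} we add the $6J$ modulators
\begin{equation}
\label{equ:Window}
\chi_{i}(t)\,(1+\I\rho t)\,\E^{\I\kappa Nt/2},\qquad \rho^{3}=1,\ \ \kappa\in\{0,1\}.
\end{equation}
The total rate $2+(6J+1)/N$ is less than $R_{0}$ for large $N$.

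Suppose that $x\neq0$ almost everywhere on $I_{i}$, and put $F=\widehat{\chi_{i}x}$. The new branches sample the three functions $|F+\rho F'|^{2}$ on $\frac{N}{2}\ZN$. Each of them is the Fourier transform of a continuous function supported in $[-2\pi/N,2\pi/N]$. By the sampling theorem they are determined on $\RN$, and so is
\begin{equation*}
F'\overline{F}=\frac13\sum_{\rho^{3}=1}\overline{\rho}\,|F+\rho F'|^{2}.
\end{equation*}
Since $F$ tends to zero along $\RN$, integrating $2\re(F'\overline F)$ gives $|F|^{2}$. We therefore know $|F|$ and $F'/F$ on an interval free of zeros. This determines the entire function $F$ up to a unimodular constant.

Consequently, any $y$ with the same samples as $x$ satisfies $y=\gamma x$ on $I_{i}$ for a constant $|\gamma|=1$. Theorem~\ref{thm:Modulus} gives $y=\omega x$ on $\TT$. Thus $\omega=\gamma$ almost everywhere on $I_{i}$, which is a full period of $\omega$.
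\end{proof}

The factor two in Theorems~\ref{thm:Modulus} and \ref{thm:Main} cannot be lowered.

\begin{theorem}
\label{thm:Converse}
For every sampling system of rate $R<2$ there are signals $x_{+},x_{-}\in\LT$ with the same samples whose moduli differ on a set of positive measure. If the system is causal, both signals can be chosen one-sided.
\end{theorem}

\begin{proof}
Suppose that $u\neq0$ satisfies
\begin{equation}
\label{equ:Even}
\widehat{p^{(m)}u}(2n\beta)=0\quad\text{for all $m$ and $n$}.
\end{equation}
Then the samples of $u$ vanish at even indices, and those of $\E^{\I\beta t}u$ vanish at odd indices. Hence $x_{\pm}=(1\pm\E^{\I\beta t})u$ have the same samples, whereas
\begin{equation*}
|x_{+}(t)|^{2}-|x_{-}(t)|^{2}=4|u(t)|^{2}\cos\beta t
\end{equation*}
is not zero almost everywhere. It remains to find $u$.

Put $s=\pi/\beta$. Then $R<2$ means $Ms<2\pi$. So there is an interval $I$ such that the translates $I+ks$, $k=0,\dots,M$, are disjoint subsets of $\TT$. For $t\in I$, the $M$ equations
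\begin{equation*}
\sum_{k=0}^{M}p^{(m)}(t+ks)\,u(t+ks)=0,\qquad m=1,\dots,M,
\end{equation*}
have $M+1$ unknowns. Gaussian elimination provides a solution of unit norm which depends measurably on $t$. We set $u=0$ outside the translates. Since $\E^{2\I n\beta t}$ has period $s$, \eqref{equ:Even} holds.

If the system is causal with $\beta=N$, we use the polyphase notation with $2N$ in place of $N$. Then \eqref{equ:Even} reads $\widetilde W\widetilde U=0$ for an $M\times2N$ matrix $\widetilde W$ over $H^{\infty}$. This ring is an integral domain and $M<2N$, so there is a non-zero solution $\widetilde U$ over $H^{\infty}$. The corresponding signal $u$ is one-sided, and so are $x_{+}$ and $x_{-}$.
\end{proof}

% =====================================================================
\section{Discussion and Outlook}
\label{sec:Summary}

Let $M_{\min}(N)$ be the least number of branches of a causal system with spacing $N$ which determines all one-sided signals. Lemma~\ref{lem:Existence} and Theorems~\ref{thm:Main} and \ref{thm:Converse} give
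\begin{equation*}
2N\leq M_{\min}(N)\leq2N+3.
\end{equation*}
The infimum of the achievable rates is thus exactly twice the Nyquist rate. Already $N=2$, with seven branches, gives the rate $7/2$. For $N=1$, Theorem~\ref{thm:Modulus} shows that three modulators sampled at the Nyquist rate determine the modulus of every signal.

There is no conflict with \eqref{equ:HMW}. The signals with $[X]_{n}=0$ outside $0\leq n<L$ form a space of complex dimension $NL$. If the entries of $W$ are polynomials, these signals produce only $ML+O(1)$ non-trivial samples, and \eqref{equ:HMW} forces $M\geq4N$. Our filters respond forever, and \eqref{equ:HMW} only says that a decoder must read on to the index $(4N/M-o(1))L$ at least. For a signal of infinite length, these late responses may be much weaker than the signal itself. The point of \eqref{equ:Reading} is that they can be evaluated regardless of how slowly the signal decays.

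Causality is what makes the rate meaningful for one-sided signals. A non-zero one-sided signal cannot vanish on an interval \cite{Duren}. So the six non-causal branches \eqref{equ:Window} for a single interval distinguish one-sided signals from each other, up to a constant phase, at the rate $6/N$. By Theorem~\ref{thm:Converse}, causal filters admit no such shortcut.

Our results concern uniqueness. Formula \eqref{equ:Reading} amplifies errors by $\eps_{\nu}^{-2}$, and we claim no robustness to noise. Uniform stability is impossible for every frame of an infinite dimensional Hilbert space \cite{CCD}. We leave open whether the rate two itself can be attained, whether smoother modulators can be used, and whether some system of rate below four recovers all two-sided signals.

Exchanging time and frequency turns the modulators into filters for bandlimited signals. In this form, Theorem~\ref{thm:Main} applies to every complex pulse train of finite energy which is sent at the Nyquist rate and has a first symbol. Up to a constant phase, it is determined by the output intensities of one fixed, stable and causal filter bank, at a total rate as close to twice the symbol rate as desired.

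\end{document}
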